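# Random NFA Have Linear-Size Residual Automata and Are Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm NL\* infers the canonical residual finite-state automaton (RFSA) of a regular language, but its guarantees are polynomial only in the size of the minimal DFA. This paper removes the dependence on the DFA for almost all sparse non-deterministic automata. For a random NFA with $n$ states and any constant transition density, the canonical RFSA has $O(n)$ states with high probability. Moreover, a variant of NL\* learns it exactly, whatever counterexamples it receives, in polynomial time with an exponent that does not depend on the density. This includes density one, where DFA and even weighted automata typically need $2^{n^{\Omega(1)}}$ states.

## 1 Introduction

Automata learning supplies verification tools with models of components, interfaces and invariants. The standard method is Angluin's algorithm L\* [1], which identifies a minimal deterministic finite automaton (DFA) from membership and equivalence queries. Since determinization can be exponential, one would rather pay only for the size of a non-deterministic automaton (NFA).

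With this aim, Bollig, Habermehl, Kern and Leucker [6] designed NL\*. It learns the canonical *residual finite-state automaton* (RFSA) of Denis, Lemay and Terlutte [11]. In experiments on random targets, RFSA were much smaller than DFA [6, 12], and NL\* asked fewer queries than L\* [6]. The proven bounds, however, are polynomials in the size of the minimal DFA, also for later refinements [10, 13].

In the worst case, there are two obstacles. The canonical RFSA can be exponentially larger than an equivalent NFA [11], and NFA are not learnable in polynomial time under cryptographic assumptions [2]. Weighted automata over a field can be learned efficiently [5]. This covers unambiguous NFA, but helps only when the Hankel matrix of the language has small rank.

The experiments thus raise a question about *typical* targets. Random DFA have been studied from Trakhtenbrot and Barzdin [16] to recent work on passive learning [9]. Less is known about random NFA. Dense ones have small DFA [4, 8]. The usual benchmark is therefore the sparse model of Tabakov and Vardi [15], in which a state has on average $r$ successors per letter. Carayol, Duchon, Koechlin and Nicaud [8] prove that one random transition added to a random DFA already gives super-polynomial expected state complexity. They mention the case $r=1$ as another natural model.

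In this paper, we show that both obstacles disappear in the sparse model, taken with independent transitions. For every constant $r$, with high probability, the canonical RFSA has $O(n)$ states (Theorem 1). After a change to the way NL\* closes its table, this RFSA is learned in polynomial time, with $O(n^{4+\alpha})$ equivalence queries and $O(mn^{6+\alpha})$ membership queries (Theorem 2). Here $\alpha>0$ is arbitrary and $m$ bounds the length of counterexamples. To our knowledge, this is the first polynomial-time exact learner for this model. No learner for DFA or weighted automata can achieve this, since for $r=1$ the Hankel rank is typically $2^{n^{\Omega(1)}}$ (Theorem 3).

The reason is that long runs can be restarted. Unless it has already led to the residual $\Sigma^*$, a long run passes close to a state that some word reaches *alone*, and the other runs from that state soon die. The proof uses two known tools: meeting forward and backward explorations of a random digraph [8, 14], and counting walks in graphs without two nearby cycles [7].

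## 2 Preliminaries

We fix an alphabet $\Sigma$ with $k\ge2$ letters and a letter $a\in\Sigma$. The empty word is $\epsilon$, and $w_{>i}$ is $w$ without its first $i$ letters.

### 2.1 Residual Automata

An NFA has states $Q$, initial states, final states $F$, and transitions $(p,c,q)\in Q\times\Sigma\times Q$. A *walk* is a sequence of consecutive transitions, and a *path* is a walk that repeats no state. We write $\delta(S,w)$ for the set of states reached from $S$ by walks labelled $w$, and $L_S=\{w\mid\delta(S,w)\cap F\neq\emptyset\}$. The set $S$ is *universal* if $L_S=\Sigma^*$.

The *residuals* of a language $L$ are the sets $u^{-1}L=\{v\mid uv\in L\}$. A residual is *prime* if it is not the union of a non-empty family of other residuals. The *canonical RFSA* of a regular language $L$ has the primes as states. A prime $P$ is initial if $P\subseteq L$ and final if $\epsilon\in P$, and $(P,c,P')$ is a transition if $P'\subseteq c^{-1}P$. This automaton accepts $L$ [11].

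### 2.2 The Tables of NL\*

A *membership query* asks whether a word is in the target $L$. An *equivalence query* submits an NFA and is answered by "yes" or by an arbitrary word that the NFA misclassifies.

A *table* consists of a prefix-closed set $U$ and a suffix-closed set $V$, both finite and containing $\epsilon$. For $u\in U\cup U\Sigma$, let $\mathit{row}(u)=V\cap u^{-1}L$. A row is *prime* if it is not the union of a non-empty family of other rows. The table is

- *closed* if every prime row is the row of a word in $U$, and
- *consistent* if $\mathit{row}(u')\subseteq \mathit{row}(u)$ implies $\mathit{row}(u'c)\subseteq \mathit{row}(uc)$ for all $u,u'\in U$ and $c\in\Sigma$.

The *hypothesis* of a closed and consistent table has the prime rows as states. Those contained in $\mathit{row}(\epsilon)$ are initial, and those containing $\epsilon$ are final. For $u\in U$, the $c$-successors of a state $\mathit{row}(u)$ are the prime rows contained in $\mathit{row}(uc)$. We use two facts about such tables [6, Lemma 2 and Theorem 2].

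**(T1)** The hypothesis classifies all words of $V$ correctly.

**(T2)** If the hypothesis accepts $L$, it is the canonical RFSA of $L$.

### 2.3 Random Automata

**Definition 1 (Random NFA).** *Let $r>0$ and $0<f\le1$. The random NFA $\mathcal A$ has states $1,\dots,n$ and the initial state $1$. Each triple $(p,c,q)$ is a transition with probability $r/n$, and each state is final with probability $f$, all independently. Its language is $L$.*

The numbers $k,r,f$ and a parameter $0<\alpha<1$ are constants, on which implicit constants may depend. *Whp* means with probability tending to $1$ as $n\to\infty$. We put
$$h=\lceil(\ln\ln n)^2\rceil .$$
For every constant $\gamma>1$, the number $\gamma^h$ outgrows all powers of $\ln n$, whereas $(\ln n)^{O(h)}=n^{o(1)}$.

The *ball* of radius $R$ around a state consists of the states at undirected distance at most $R$, with their finality, and the transitions incident to states at distance less than $R$. Whp no state has more than $\ln n$ incident transitions. Then all balls of radius $O(h)$ have size $n^{o(1)}$.

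Let $(Z_t)$ be the Galton–Watson process with $Z_0=1$ and Poisson($r$) offspring. Let $\eta(x)$ be the extinction probability for Poisson($x$) offspring. We use the following standard facts [3].

- We have $\eta(x)=1$ for $x\le1$, and $x\eta(x)<1$ for $x>1$.
- A process with mean $\mu>1$ and finite variance survives with positive probability. On survival, generation $j$ almost surely has size $\Theta(\mu^j)$.
- For $r=1$, both $\Pr[Z_t>0]$ and $\Pr[t\le Z_t\le2t]$ are $\Theta(1/t)$.

We also use *Lévy's law*: an event determined by a filtration almost surely occurs if its conditional probability exceeds a positive constant at infinitely many stages.

The central parameter is
$$\lambda=kr\,\eta(r).$$
The chain rule for generating functions gives $\Pr[Z_t=1]=\prod_{i=1}^t r\Pr[Z_i=0]$. Hence $M_t=k^t\Pr[Z_t=1]$ satisfies
$$M_t\le\lambda^t\qquad\text{and}\qquad M_t^{1/t}\to\lambda. \tag{1}$$

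### 2.4 Local Exploration

The *Poisson tree* $\mathcal P$ is the automaton grown from a root $o$ as follows. For each letter, each node independently receives Poisson($r$) outgoing transitions to new nodes and Poisson($r$) incoming transitions from new nodes. The subtrees attached in these two ways form the node's *front* and *back*, respectively. Each node is final with probability $f$.

We reveal $\mathcal A$ one random choice at a time. A state is *touched* once it has been met. A *collision* is a newly found transition whose other end is already touched. A state is *open* if its finality and its triples towards untouched states are unrevealed, and no transition leaving it has been found.

When $J$ states are touched, the number of new neighbours of a state, for one unrevealed letter and direction, is Binomial$(n-J,r/n)$. This is within total variation distance $O(J/n)$ of Poisson($r$), and a collision has probability $O(J/n)$. Therefore:

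**(E)** An exploration that is stopped at the first collision or after $j$ states, with at most $J$ states touched overall, can be coupled with the same exploration of $\mathcal P$ with error probability $O(jJ/n)$.

Let $H$ be a set of transitions, $v$ an endpoint of $H$, and $P$ a property of balls of radius $R=O(h)$. We say that $v$ *has $P$ outside $H$* if its ball in $\mathcal A-H$ is a tree, contains no other endpoint of $H$, and satisfies $P$.

**Lemma 1.** *Let $0<\beta\le1$ be constant. Condition on a fixed set $H$ of $O(\log n)$ triples being transitions. Let $X$ be a set of endpoints of $H$. For $v\in X$, let $P_v$ hold at the root of $\mathcal P$ with probability at least $1-\beta-o(1)$, uniformly. Then the probability that no $v\in X$ has $P_v$ outside $H$ is at most $\beta_n^{|X|}$, where $\beta_n\le1$ and $\beta_n\to\beta$ uniformly.*

*Proof:* Declare the endpoints of $H$ touched. Explore the balls of the members of $X$ in turn, stopping each at the first collision or after $n^{1/5}$ states. If a collision hits a later member of $X$, skip that member.

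At most $n^{1/4}$ states are touched, and the ball in $\mathcal P$ has expected size $n^{o(1)}$. By (E), there is $\tau=o(1)$ such that each member that is not skipped fails with conditional probability at most $\beta+\tau$, and causes a collision with conditional probability at most $\tau$.

Let $\varphi_j$ be the largest conditional probability that $j$ remaining members all fail. Then $\varphi_j\le(\beta+\tau)\varphi_{j-1}+\tau\varphi_{j-2}$, with $\varphi_j=1$ for $j\le0$. Induction gives the claim with $\beta_n=\min(1,\beta+\tau+\tau/\beta)$. □

## 3 Learning of Random Automata

The learner first collects words whose residuals are visibly different from $\emptyset$ and $\Sigma^*$.

**Definition 2 (Basis).** *A word $u$ is* live *if, for each prefix $u'$ of $u$, the set $u'\Sigma^{\le h}$ meets both $L$ and its complement. Let $W$ consist of the first $\lceil n^{1+\alpha}\rceil$ live words in length-lexicographic order, or all of them if there are fewer. The* basis *is $B=(W\cup\{\epsilon\})\Sigma^{\le2h}$.*

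Live words form a prefix-closed set. Breadth-first search thus computes $B$ with at most $n^{1+\alpha+o(1)}$ membership queries, and $|B|$ obeys the same bound. We will show that, apart from trivial cases, each residual $w^{-1}L$ is a union of residuals reached by a basis word followed by a short suffix of $w$.

### 3.1 Large Sets and Singletons

Put $K=\lceil\ln^3n\rceil$ if $r>1$, and $K=\infty$ otherwise. A set $S$ is *full* if $L_S\supseteq\Sigma^{\le h}$ and $|\delta(S,z)|\ge K$ for all $z\in\Sigma^h$.

Suppose $r>1$ and fix $1<\gamma<r$. In $\mathcal P$, consider a set $\delta(o,z)$, given that it has size $s$. With probability $1-O(e^{-cs})$, for a constant $c>0$, it contains a final node and has at least $\gamma s$ successors for each letter. Applying this to all continuations shows that, for large $n$, it is full with probability at least
$$1-\sum_{i\ge0}k^i\,O(e^{-c\gamma^is})=1-O(e^{-cs}). \tag{2}$$
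The same argument shows that $\{o\}$ is full with probability bounded away from $0$: first require that $o$ is final and has sufficiently many successors for each letter.

**Lemma 2.** *Whp, every set $\delta(p,x)$ with $|x|\le2h$ and at least $K$ states is universal. Consequently, so is every full set $\delta(p,x)$ with $|x|\le h$.*

*Proof:* We may assume $r>1$. Fix $p$ and $x$. Reveal the sets $\delta(p,x')$ for the prefixes $x'$ of $x$ in order. Stop as soon as one of them is seen to contain $\lceil\ln^2n\rceil$ states that occur in no earlier one. If $|\delta(p,x)|\ge K$, this happens for some $x'\ne\epsilon$.

These new states are open. Explore forward from each to depth $h$, with a limit of $n^{1/5}$ states. By (E), each is found to be full with conditional probability bounded away from $0$. So one of them is full, except with probability $n^{-\omega(1)}$. A union bound shows that whp, whenever $|x|\le2h$ and $|\delta(p,x)|\ge K$, some non-empty prefix of $x$ leads from $p$ to a full state.

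Now a full state $p$ accepts every word $w$, by induction on $|w|$. This is clear for $|w|\le h$. Otherwise, the first $h$ letters lead to at least $K$ states, so a non-empty prefix of $w$ leads to a full state, which accepts the rest. Both claims follow. □

**Definition 3 (Link).** *Let $b\ge1$. A* link *from $p$ to $q$ is a word $y\in\Sigma^b$ such that $\delta(p,y)=\{q\}$, $p\in F$ and $\delta(p,a)=\emptyset$.*

The last two conditions make links visible: if $\delta(1,u)=\{p\}$, then $u\in L$ and $ua\notin L$.

In $\mathcal P$, following links forward from the root gives a Galton–Watson process with mean
$$\mu=fe^{-r}(1-1/k)M_b .$$
Following links backward gives a Galton–Watson process with the same mean. Indeed, for each $y$ not starting with $a$, an expected $r^b$ paths labelled $y$ end at the root. Each is a link with probability $fe^{-r}\prod_{i=1}^b\Pr[Z_i=0]$, and this event does not involve the back of its first node. Both processes have finite variance.

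If $\lambda>1$, we use (1) to fix a constant $b$ with
$$\nu:=\mu/2\ \ge\ \lambda^{b/(1+\alpha/3)}>1. \tag{3}$$
Otherwise we put $b=1$.

**Lemma 3.** *Explore $\mathcal A$ forward from state $1$, level by level. Whp, within $(b+1)h$ levels and without collision, the exploration witnesses one of the following.*

*(a) For every $u\in\Sigma^h$, the set $\delta(1,u)$ is empty or has at least $K$ states.*

*(b) We have $\lambda>1$, and there are $u$ and $p$ with $|u|<h$ and $\delta(1,u)=\{p\}$ such that chains of $h$ links lead from $p$ to at least $\ln^3n$ states.*

*Proof:* By (E), it suffices to show that in $\mathcal P$, almost surely, (a) or (b) holds for all large $n$. Let $s_u=|\delta(o,u)|$, and call $u$ *single* if $s_u=1$. Given the levels up to $|u|$, each $s_{uc}$ is Poisson($rs_u$).

The single words form a Galton–Watson tree, in which the children of a word are its minimal proper single extensions. Suppose its mean exceeds $1$. This remains true when the extensions are restricted to some bounded length. Then $\sum_{t\le j}M_t$ grows exponentially in $j$, so $\lambda>1$ by (1). Thus, for $\lambda\le1$, there are almost surely finitely many single words.

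Suppose there are infinitely many single words, so $\lambda>1$. Each starts a surviving forward link process with the same positive probability. By Lévy's law, one of them does, which gives (b).

Suppose there are finitely many, and $r\le1$. From any size $s\ge1$, the next size is $1$ with $rs$ times the probability that it is $0$. Reading $aa\cdots$ almost surely reaches one of these sizes. So every non-empty level is followed by a single word with conditional probability at least $r/(1+r)$. By Lévy's law, only finitely many levels are non-empty, which gives (a).

Finally, suppose there are finitely many single words and $r>1$. By Lévy's law, for each $s_0$, only finitely many words are *small*, meaning $1\le s_u\le s_0$. Choose $A$ with $k\gamma^{-A}\le1/8$. Then choose $s_0$ such that $k\Pr[\mathrm{Poisson}(rs)<\gamma s]\le s^{-A}/8$ for all $s>s_0$. Put
$$\Phi_j=\sum_{|u|=j,\ s_u>0}s_u^{-A}.$$
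If level $j$ has no small word, the conditional expectation of $\Phi_{j+1}$ is at most $\Phi_j/4$. Hence, restricted to the event that no word of length at least $j_0$ is small, $\Phi_j$ has expectation at most $k^{j_0}4^{j_0-j}$. By Markov's inequality and Borel–Cantelli, eventually $\Phi_j\le2^{-j}$. Then every non-zero $s_u$ with $|u|=h$ is at least $2^{h/A}\ge K$, which gives (a). □

We call $\mathcal A$ *degenerate* in case (a). By Lemma 2, $L$ then has at most $k^{h+1}+2=n^{o(1)}$ residuals. For $k=2$, the condition $\lambda>1$ means $1/2<r<1.756\ldots$ **Until Theorem 1, we assume $\lambda>1$.**

**Definition 4 (Rich State).** *A state $v$ is* rich *if at least $\ln^3n$ states have a chain of $h$ links to $v$ but no walk to $v$ shorter than $bh$.*

The next lemma shows that this local property guarantees a word reaching $v$ alone. Let $d=\lceil(1+\alpha/2)\log_\lambda n\rceil$.

**Lemma 4.** *Whp, if $\mathcal A$ is not degenerate, then for every rich state $v$ there are a live word $u$ with $|u|\le d$ and $y\in\Sigma^b$ such that $\delta(1,uy)=\{v\}$.*

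*Proof:* Call $p$ an *anchor* if $\delta(1,u)=\{p\}$ for some $u$. Stop the exploration of Lemma 3 at the first level that witnesses (b). The ends of the chains form a generation of at least $\ln^3n$ open anchors.

Suppose we have $s\ge\ln^3n$ open anchors and $O(n/\ln n)$ touched states. Explore forward from each anchor to depth $b$, giving up at a collision or beyond a large constant number of states. A completed exploration yields the ends of the anchor's links as new open anchors. Each anchor contributes at most $k^b$ of them, and by (E) at least $3\mu/4$ in conditional expectation. By Azuma's inequality, we obtain $\lceil\nu s\rceil$ new anchors, except with probability $e^{-\Omega(s)}=n^{-\omega(1)}$. We keep exactly that many. This *growth step* touches $O(s)$ states.

Repeat the growth step until there are at least $n^{1/4}$ anchors. Now fix $v$. Reveal all triples entering the set $Y$ of states that have a walk to $v$ shorter than $bh$. Then explore forward to depth $b$ from all states that have a walk to $v$ of length at most $bh$. This determines whether $v$ is rich and, if so, a witnessing set $P$ disjoint from $Y$.

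All states involved lie in a ball of radius $O(h)$. We abandon $v$ if there are more than $n^{1/5}$ of them, which whp happens for no $v$. Otherwise, discard the anchors among them. The remaining anchors are still open.

Continue the growth until there are at least $n/\ln n$ open anchors. The triples from these anchors to $P$ are unrevealed. So each such anchor $p$ independently satisfies $\delta(p,a)=\{p'\}$ for some $p'\in P$ with probability $\Omega(|P|/n)$. Some anchor does, except with probability $e^{-\Omega(\ln^2n)}$. Appending the chain from $p'$ gives a word that leads from $1$ exactly to $\{v\}$.

This word has length at most $b\log_\nu n+O(h)$, which is at most $d$ by (3). Its first link starts after fewer than $h$ letters, and consecutive links start at most $b+1$ letters apart. Hence the word without its last link is live. A union bound over $v$ completes the proof. □

### 3.2 Restarting a Walk

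We next describe what can happen to a walk that passes through a state $o$ and then reads $z$.

**Definition 5 (Local Events).** *Let $1\le|z|\le h$. The root $o$ of a tree*

- explodes *on $z$ if $\delta(o,z)$ is full;*
- resets *on $z$ if there is a path from a rich node $v$ to $o$, with label $y$ and $1\le|y|\le h$, such that every walk from $v$ labelled $yz$ passes through $o$;*
- *is* shielded *on $z$ if every path of length $h$ ending in $o$, with first node $v$ and label $y$, satisfies $|\delta(v,yz)|\ge K$.*

These are properties of the ball of radius $(b+3)h$. When a state $o$ of $\mathcal A$ has one of them outside a set $H$, we can draw the following conclusions in $\mathcal A$ itself.

- If $o$ explodes, then $\delta(o,z)$ is full, by monotonicity.
- If $o$ resets, then $v$ is rich and $\delta(v,yz)=\delta(o,z)$. Indeed, a walk within the ball cannot use $H$ without meeting $o$. The walks that determine the richness of $v$ never meet $o$, and a walk from $v$ can first meet $o$ only after exactly $|y|$ steps.
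- If $o$ is shielded, the stated bound holds for every walk of length $h$ that enters $o$ by a last transition outside $H$. Traced backward, such a walk is a path of the tree.

**Lemma 5.** *The root of $\mathcal P$ satisfies the following, uniformly in $z$.*

1. *For $|z|=h$, it explodes with probability at least $1-\eta(r)-o(1)$.*
2. *There are constants $\ell\ge1$ and $\beta>0$ with $kr\beta<1$ such that, for $|z|=\ell$, it explodes or resets with probability at least $1-\beta-o(1)$.*
3. *For $|z|=h$, it resets or is shielded with probability $1-o(1)$.*

*Proof:* For $r>1$, inequality (2) bounds the probability of explosion from below by $\Pr[Z_{|z|}\ge s](1-O(e^{-cs}))$. This is arbitrarily close to $1-\eta(r)$ when $s$ and then $|z|$ are large. For $r\le1$, we have $1-\eta(r)=0$. This proves 1.

Extend $z$ to an infinite word $\zeta$. Let $v\ne o$ be an *ancestor*, that is, a node with a path to $o$, and let $y$ be the label of that path. The *side process* of $v$ counts the walks from $v$ into its front that are labelled by the prefixes of $y\zeta$. It is a copy of $(Z_t)$. Call $v$ *clean* if the side processes of all ancestors on its path, including $v$, die out.

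Each node has Poisson($kr$) predecessors in its back, and their fronts and backs are independent. So the root and the clean ancestors form a Galton–Watson tree with Poisson($\lambda$) offspring. The word $\zeta$ only selects among identically distributed branches of the fronts, beyond the depths inspected by links between ancestors. Hence the probabilities below do not depend on $\zeta$.

Suppose the clean tree is infinite, which has probability $1-\eta(\lambda)$. Reveal the ancestors and their fronts level by level. The back of a clean ancestor on the current level is still unconditioned. By Lévy's law, some clean ancestor $v$ therefore has a surviving backward link process. This node is rich for all large $n$, and the side processes along its path die within a finite prefix of $\zeta$. Thus the probability of a reset is at least $1-\eta(\lambda)$, up to an arbitrarily small error, once $|z|$ and $n$ are large.

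Explosion depends on the front of $o$, and reset on its back, so they are independent. Since
$$kr\,\eta(r)\,\eta(\lambda)=\lambda\eta(\lambda)<1,$$
we obtain 2.

Now suppose the clean tree is finite. Then every sufficiently long path to $o$ passes through one of the finitely many ancestors that are adjacent to the clean tree but not clean. Their side processes survive. For $r\le1$, there are almost surely no such ancestors. For $r>1$, their side processes grow exponentially and exceed $K$ after $h$ letters of $\zeta$. In both cases, $o$ is shielded for all large $n$. Together with the infinite case, this proves 3. □

### 3.3 From Walks to Residuals

Let $\kappa>0$ be a small constant. A walk is *tame* if its transitions contain no connected subgraph that has at most $3\kappa\ln n$ edges and more edges than states.

Whp, all walks of $\mathcal A$ are tame. Ignoring directions, a minimal offending subgraph consists of a path and two further edges, one at each end. The expected number of these with $E$ edges is at most $E^2(2kr)^E/n$, and these bounds sum to $o(1)$ for small $\kappa$.

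Suppose a local property $P_z$ is given for every word $z$ of some length $j\le h$. Consider a walk $p_0,\dots,p_t$ with transition set $H$. For each state occurring at an index $1\le i\le t-j$, take the first such index and the word $z$ formed by the next $j$ letters. The walk *avoids* $P$ if none of these states has its $P_z$ outside $H$.

**Lemma 6.** *Let $t=O(\log n)$, and let the $P_z$ satisfy the hypothesis of Lemma 1. The expected number of paths of length $t$ that avoid $P$ is at most*
$$n(kr)^t\beta_n^{t-j}.$$
*For a constant $C$, the expected number of other tame walks of length $t$ that have $E$ distinct transitions and avoid $P$ is*
$$O\big((E+1)^C(kr)^E\beta_n^{E-j}\big).$$

*Proof:* A *return* is the first use of a transition whose target has already been visited. A walk with $E$ distinct transitions and $g$ returns has $E+1-g$ states. By Lemma 1, it is present and avoids $P$ with probability at most $(r/n)^E\beta_n^{E-g-j}$. The paths are the walks with $g=0$. There are at most $n^{t+1}k^t$ of them, which gives the first bound.

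For $g\ge1$, number the states in order of first appearance. Cut the sequence of first uses of transitions after each return. This gives $g+1$ pieces, the last possibly empty, whose inner states are new. A piece is determined by its first state, its length and its last state. So there are at most $(E+1)^{3(g+1)}$ shapes for $H$, and at most $k^En^{E+1-g}$ ways to assign letters and states.

It remains to specify the walk within $H$. Cut it into $O(1)$ segments of length at most $\kappa\ln n$ and specify their ends. Each segment then has at most two possibilities. To see this, note that three candidates would together form a connected graph with at most one undirected cycle, by tameness. In such a graph, a walk crosses each bridge at most once, and its ends determine the bridges. On the cycle, it is determined by its length if the cycle is directed, and it follows one of two arcs otherwise.

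The expected number of walks is thus at most $(E+1)^{3g+O(1)}(kr)^En^{1-g}\beta_n^{E-g-j}$. Summing this geometric series over $g\ge1$ gives the second bound. □

**Lemma 7.** *Whp, $W$ contains all live words of length at most $d$.*

*Proof:* A live word has a residual other than $\emptyset$ and $\Sigma^*$. By Lemma 2, it therefore labels a walk from state $1$ that avoids explosion on the next $h$ letters. Apply Lemma 6 with $j=h$ and $\beta=\eta(r)$, as Lemma 5(1) permits. By symmetry, prescribing the first state divides the bounds by $n$. The expected number of such tame walks of length at most $d$ is thus at most $\lambda^dn^{o(1)}=n^{1+\alpha/2+o(1)}$. Whp there are fewer than $n^{1+\alpha}$. □

Fix $\ell$ and $\beta$ from Lemma 5(2). Fix $\rho$ with $kr\beta<\rho<1$, and put $T=\lceil2\ln n/\ln(1/\rho)\rceil$. A walk is *stuck* if it avoids the property "explodes or resets on the next $\ell$ letters".

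**Lemma 8.** *Let $E_0\to\infty$. Whp, every stuck walk of length $T$ has fewer than $E_0$ distinct transitions, and there are $O(n)$ stuck walks of length at most $T$.*

*Proof:* By Lemma 6, the expected number of tame walks violating the first claim is
$$O\Big(n\rho^T+\sum_{E\ge E_0}(E+1)^C\rho^E\Big)=o(1).$$
Likewise, the expected number of tame stuck walks of length at most $T$ that are not paths is $O(T)$.

The number $X_t$ of stuck paths of length $t$ has expectation at most $C'n\rho^t$, for a constant $C'$. Fix $t$ and $i$. Apply Lemma 1 to the union of $i$ state-disjoint paths, noting that a state that has a property outside the union also has it outside its own path. Overlapping $i$-tuples of paths have fewer than $i$ components and contribute $O(n^{i-1})$. Hence
$$\mathbb E[X_t^i]\le(C'n\rho^t)^i+O(n^{i-1}).$$
Since $i$ is arbitrary, $X_t\le2C'n\rho^t$ whp for each fixed $t$. Finally, $\sum_{t_0<t\le T}X_t$ exceeds $n$ with probability $O(\rho^{t_0})$. Letting $t_0$ grow shows that whp $\sum_{t\le T}X_t\le(1+2C'/(1-\rho))n$. □

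We can now describe the residuals at every density.

**Theorem 1.** *For every $r>0$, whp there is a family $\mathcal G$ of $O(n)$ residuals of $L$ with the following property. For every word $w$, the residual $w^{-1}L$ belongs to $\mathcal G$ or is a non-empty union of members of $\mathcal G$ of the form $(uy)^{-1}L$, where $u\in B$ and $y$ is a suffix of $w$ with $|y|\le\ln^2n$. In particular, the canonical RFSA of $L$ has $O(n)$ states.*

*Proof:* If $\mathcal A$ is degenerate, let $\mathcal G$ contain all residuals. By Lemma 3, we may otherwise assume $\lambda>1$.

We first deal with short cycles. For a state $o$ on a directed cycle $\Gamma$, let $z$ be the word of length $h$ read along $\Gamma$ from $o$. Given a cycle $\Gamma$ of length at most $h$, Lemmas 1 and 5(3) show that $o$ resets or is shielded on $z$ outside $\Gamma$ with probability $1-o(1)$. The expected number of pairs $(\Gamma,o)$ with $|\Gamma|<E_0$ is at most $\sum_{i<E_0}(kr)^i$. Choose $E_0\le h$ tending to infinity so slowly that whp all these pairs have this property. By (E), whp state $1$ is at distance more than $h$ from all these cycles. Assume these events and the conclusions of the preceding lemmas.

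Let $w^{-1}L\notin\{\emptyset,\Sigma^*\}$, and let $p_0,\dots,p_t$ be any walk from $1$ labelled $w$. Let $i$ be the largest index such that
$$\delta(p_i,w_{>i})=\delta(1,uw_{>i})\quad\text{for some }u\in B. \tag{4}$$
It exists, since $i=0$ and $u=\epsilon$ qualify. Let $\sigma$ be the part of the walk from index $i$ on.

No $p_j$ explodes on the letters following it, since Lemma 2 would give $w^{-1}L=\Sigma^*$. No $p_j$ with $j>i$ resets on them either. Otherwise, let $v$ and $y$ witness the reset. By Lemmas 4 and 7, there is $u\in W\Sigma^b$ with $\delta(1,u)=\{v\}$. Then $uy\in B$ and $\delta(1,uyw_{>j})=\delta(p_j,w_{>j})$, contradicting the choice of $i$. Hence $\sigma$ and all its final segments are stuck.

We claim that $\sigma$ is shorter than $T$. If not, its last $T$ steps use fewer than $E_0$ distinct transitions, by Lemma 8. By tameness, these contain at most one cycle. Bridges are crossed at most once, so at least $T-E_0$ consecutive steps of $\sigma$ run along a directed cycle $\Gamma$ with $|\Gamma|<E_0$.

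Extend this stretch backward in the whole walk for as long as it uses transitions of $\Gamma$. It then begins at a state $o=p_j$ with $j>h$. There are two cases.

- If $o$ is shielded, the $2h$ letters following index $j-h$ lead from $p_{j-h}$ to at least $K$ states. Lemma 2 gives $w^{-1}L=\Sigma^*$, a contradiction.
- If $o$ resets, take a visit to $o$ after index $i$ that is followed by $h$ steps along $\Gamma$. Such a visit exists since $T>2E_0+h$. This is a reset of the kind excluded above.

This proves the claim.

The set in (4) contains $p_t$ and is contained in $\delta(1,w)$. As the walk varies, these sets therefore have union $\delta(1,w)$. Each has the language $(uw_{>i})^{-1}L$ with $|w_{>i}|<T\le\ln^2n$, and each is determined by a stuck walk shorter than $T$.

Let $\mathcal G$ consist of these languages, for all $w$, together with $\emptyset$ and $\Sigma^*$ if they are residuals. Lemma 8 gives $|\mathcal G|=O(n)$. Every residual is a non-empty union of members of $\mathcal G$, so every prime belongs to $\mathcal G$. □

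### 3.4 The Algorithm

When a table is not closed, NL\* adds the offending word $w$ to $U$. Theorem 1 tells us where to find the parts of $w^{-1}L$, so we add those words as well. The resulting algorithm BNL\* is given in Table 1. It needs neither $r$ nor $f$. Table entries are filled by membership queries as they arise.

```
BNL*(n, α):
 1  compute the basis B;  U := {ε};  V := {ε}
 2  loop
 3     if the table is not closed then
 4        choose w in UΣ whose row is prime and is not the row of a word in U
 5        add to U the word w and all prefixes of the words uy,
             where u is in B and y is a suffix of w with |y| ≤ (ln n)²
 6     else if the table is not consistent then
 7        choose u, u' in U, c in Σ and v in V with row(u') ⊆ row(u),
             u'cv in L and ucv not in L;  add cv to V
 8     else
 9        submit the hypothesis to an equivalence query
10        if the answer is yes then return the hypothesis
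11        add all suffixes of the counterexample to V
```

**Table 1.** BNL\*, which differs from NL\* in lines 1 and 5

The next lemma adapts the termination argument of [6].

**Lemma 9.** *Let $m\ge1$ bound the length of counterexamples. As long as $|U\cup U\Sigma|\le N$, the loop makes $O(N^2)$ iterations and $O(mN^3)$ membership queries.*

*Proof:* Line 5 enlarges $U$, so it is executed at most $N$ times. An inclusion $\mathit{row}(u)\subseteq \mathit{row}(u')$ that is destroyed by a new column never returns. So at most $N^2$ inclusions are destroyed. Each execution of line 7 destroys one.

Each execution of line 11 destroys an inclusion or changes the set of words with prime rows. Otherwise, the table would stay closed and consistent with the same hypothesis, contradicting (T1).

It remains to count changes of primality. Suppose new columns turn the prime row of $u$ into a union of strictly smaller rows. Then one of these rows was previously equal to $\mathit{row}(u)$, so an inclusion with left side $\mathit{row}(u)$ is destroyed. This accounts for at most $N^2$ losses of primality, and line 5 for at most $N^2$ more. There are at most $N$ more gains than losses.

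Hence there are $O(N^2)$ iterations, and each adds at most $m$ columns. □

We arrive at the main result.

**Theorem 2.** *On every regular language, BNL\* terminates and returns the canonical RFSA. For all constants $k\ge2$, $r>0$ and $0<f\le1$, the random NFA whp has the following property. For every choice of counterexamples of length at most $m$, BNL\* asks at most*
$$n^{4+2\alpha+o(1)}\ \text{equivalence queries and}\ \ mn^{6+3\alpha+o(1)}\ \text{membership queries}.$$
*Its running time is polynomial in $n$ and $m$, with an exponent independent of $k$, $r$ and $f$.*

*Proof:* Call a residual *represented* if it equals $u^{-1}L$ for some $u\in U$. In line 4, the residual $w^{-1}L$ is not represented, and after line 5 it is. So line 5 is executed finitely often on any regular language, and the algorithm terminates by Lemma 9. The set $U$ stays prefix-closed and $V$ stays suffix-closed. The output is therefore canonical by (T2).

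Now assume the conclusion of Theorem 1. We claim that every execution of line 5 makes a new member of $\mathcal G$ represented. This is clear if $w^{-1}L\in\mathcal G$. Otherwise, $w^{-1}L$ is a non-empty union of members of $\mathcal G$ that are all represented after line 5. Had they all been represented before, $\mathit{row}(w)$ would have been a union of rows of words in $U$. Being prime, it would have equalled one of them, contrary to line 4.

So line 5 is executed $O(n)$ times. Since $B$ is prefix-closed, each execution adds $O(|B|\ln^4n)$ words. Thus $|U\cup U\Sigma|\le n^{2+\alpha+o(1)}$, and Lemma 9 gives the query bounds, which also cover line 1. All words in the table have polynomial length, and each iteration takes time polynomial in the size of the table. □

Replacing $\alpha$ by $\alpha/4$ gives the bounds quoted in the introduction.

## 4 Comparison with Other Representations

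We now show that, at density one, the languages just learned are out of reach of learners for DFA and weighted automata. Note that $1-\eta(k)>0.79$. With the complementary probability, up to $o(1)$, the automaton is degenerate.

**Theorem 3.** *Let $r=1$. With probability at least $1-\eta(k)-o(1)$, there are $2^{\Omega(n^{1/24})}$ pairs of words $(u_i,z_i)$ such that $u_iz_j\in L$ iff $i\ne j$. In that case, every DFA for $L$, and every weighted automaton over a field that computes the characteristic function of $L$, has $2^{\Omega(n^{1/24})}$ states.*

*Proof:* Put $t=\lfloor n^{1/24}\rfloor$, $s=t^4$ and $D=\lceil t^{5/2}\rceil$. Here $\lambda=k$, and $\mathcal A$ is degenerate iff no walk of length $h$ leaves state $1$. This has probability $\eta(k)+o(1)$. Otherwise, the proof of Lemma 4 whp provides $n^{1/4}$ open anchors while touching $O(n^{1/4})$ states.

Follow $a^s$ from $t^5$ of these anchors. Whp this touches at most $t^{10}$ states and causes no collision. Since $\Pr[s\le Z_s\le2s]=\Omega(1/s)$, we whp obtain a set $S=\delta(1,u)$ of open states with $s\le|S|\le2s$. Condition on all of this.

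For $x\in\Sigma^t$, the *test of $x$* first reveals the sets reached from $S$ along $x$, looking only at the letters of $x$. It then repeatedly reveals the successors of the current set under two fixed letters and continues with the smaller set, until that set is empty. Let $z_x$ be the word so chosen. Then $uxz_x\notin L$.

Call $x$ *good* if

- its test has no collision and touches at most $t^8$ states,
- all sets reached along $x$ have at least $s/2$ states, and
- $|z_x|\le D$.

We show that each $x$ is good with probability $1-o(1)$. By (E), we may argue in $\mathcal P$. Along $x$, the size is a martingale with variance at most $2st$, so Kolmogorov's inequality gives the second condition.

Afterwards, a size $j\ge1$ is replaced by the minimum of two independent Poisson($j$) variables $X$ and $X'$. Its expectation is $j-\frac12\mathbb E|X-X'|\le j-c\sqrt j$ for a constant $c>0$. By concavity, the square root of the size drops by at least $c/2$ per step in expectation. Hence $\mathbb E|z_x|=O(\sqrt s)=o(D)$, which gives the third condition. The first $t+D$ steps touch $O(sD)=o(t^8)$ states in expectation, which gives the first. By Markov's inequality, whp at least half of all $x$ are good.

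Now fix $x\ne x'$ in $\Sigma^t$. Reveal only the test of $x$, and suppose that $x$ is good. Write $x'=x_0y$, where $x_0$ is the longest common prefix. The set $\delta(S,x_0)$ has at least $s/2$ states, and their triples with the first letter of $y$ are unrevealed.

From $\lceil s/2\rceil$ of these states in turn, follow the word $yz_x$, which has length at most $2D$. Give up on an attempt at a collision or after $D^3$ states. In $\mathcal P$, an attempt reaches a final node at the end of the word with probability $\Omega(1/D)$, and exceeds the limit with probability $O(1/D^2)$. The error in (E) is $O(sD^6/n)=o(1/D)$. So each attempt finds an accepting walk with conditional probability $\Omega(1/D)$.

Thus $ux'z_x\in L$, except with probability $e^{-\Omega(s/D)}=e^{-\Omega(t^{3/2})}$. A union bound over the $k^{2t}$ pairs $(x,x')$ shows that the pairs $(ux,z_x)$ with $x$ good are as required.

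The words $u_i$ have distinct residuals, which gives the bound for DFA. Moreover, the Hankel matrix $([uv\in L])_{u,v}$ contains a square submatrix with zeros on the diagonal and ones elsewhere. Over any field, the rank of this submatrix is at least its order minus one. The Hankel matrix of a weighted automaton has rank at most its number of states. □

## 5 Conclusion

For random sparse NFA, residuality costs at most a constant factor in the number of states, and the canonical RFSA can be learned in time polynomial in the size of the NFA. At density one, it is smaller than every DFA or weighted automaton by a stretched-exponential factor, unless the automaton is degenerate. For this model, this proves the kind of advantage that the experiments of [6, 12] suggested.

We have not optimized the exponents. Our analysis does not decide whether NL\* is polynomial on these targets without the basis, or whether equivalence queries can be avoided. It also does not cover densities that vary with $n$, or the random regular expressions used in [6].
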